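\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Non-Uniform Demand Network Coding at Max-Flow Rates: Solvable for Four Sinks, Undecidable for Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the non-uniform demand problem, one source serves several sinks over a directed acyclic network with unit-capacity edges. Each sink must decode a given number of the source's streams, and the code designer chooses which ones. We study when all sinks can decode at their own max-flow rates simultaneously. With at most four sinks this is always possible, and a scalar linear solution over the field of four elements, with precoding at the source, can be found in polynomial time. With five sinks and unrestricted codes the question is undecidable, both for exact solutions and for rates approached with long blocks and vanishing error. In fact, every network coding instance reduces to a five-sink problem that is solvable over exactly the same alphabets. We also determine, for any number of sinks, the vectors of max-flows for which every network has a solution.
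\end{abstract}

\section{Introduction}
\label{sec-intro}

When all sinks of a network want the same data, network coding delivers it at the smallest of their max-flows~\cite{acly}. Linear codes suffice~\cite{lyc}, and they can be constructed in polynomial time~\cite{jaggi}. A sink with a larger max-flow, however, gains nothing from its extra capacity.

The non-uniform demand problem of Cassuto and Bruck~\cite{cb} asks for more. The source holds a pool of independent streams, and each sink must decode a certain number of them, with no requirement on which ones. The best possible outcome is that every sink decodes as many streams as its own max-flow. Following Koo and Gill~\cite{kg}, we call such a solution \emph{saturating}. It is easy to give each sink that many independent linear combinations of streams. The difficulty is that a sink with a small max-flow may be unable to extract any single stream from its combinations.

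Call a sink \emph{weak} if some other sink has a larger max-flow. Cassuto and Bruck prove that a saturating solution exists whenever at most two sinks are weak, which covers all networks with three sinks. They also show that three weak sinks can be too many. The problem is NP-hard~\cite{cb,kg}, but in both reductions the number of sinks grows with the instance. Koo and Gill therefore look for tractable classes. They find one for a fixed choice of paths and a restricted kind of code, and they leave open how to choose the paths and what happens for unrestricted codes.

In this work, we locate the boundary of tractability in the number of sinks, with no restriction on paths or codes. For acyclic networks with unit-capacity edges, we prove the following.

\begin{enumerate}
\item Every network with at most four sinks has a saturating solution. It is scalar linear over $\F_4$ and is found in polynomial time (Theorem~\ref{thm:four}).
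\item With five sinks, no algorithm decides whether a saturating solution exists over some alphabet, or whether the max-flow rates can be approached asymptotically. Nonlinear codes are sometimes needed for an exact solution (Theorems~\ref{thm:universal} and~\ref{thm:undecidable}).
\item A vector of max-flows guarantees a saturating solution if and only if there are at most four sinks, or at most two weak sinks, or at most one sink with max-flow above $1$ (Theorem~\ref{thm:vectors}).
\end{enumerate}

These theorems give a dichotomy. Fix the number of sinks and the ratios between their max-flows. If there are at most four sinks or at most two weak ones, then every such network is solvable. In every other case, solvability is undecidable. For example, the ratios $1:2:3:4$ are always solvable, and the ratios $1:1:1:1:2$ are undecidable.

The number four arises as two plus two. After a network is pruned as far as its max-flows allow, each coding operation is fully visible to two sinks, in the sense that both can compute both of its inputs. With four sinks, at most two others remain, and any two subspaces have a common adapted basis. A fifth sink permits a third subspace, which is already enough to simulate all of network coding.

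\subsection{Related Work}

The closest results are those of~\cite{cb,kg}. The idea of precoding at the source so that two weak sinks see uncoded streams is from~\cite{cb}. We use it locally, once for each coding operation. Chekuri, Fragouli, and Soljanin~\cite{cfs} study the relaxation in which sinks receive a fraction of their max-flows. To our knowledge, the four-sink case was open, and no hardness result was known for any fixed number of sinks.

Our algorithm uses the code construction of Jaggi \textit{et al.}~\cite{jaggi}. Line graphs, degree reduction, and minimal subnetworks are used by Fragouli and Soljanin~\cite{fs} and by Langberg, Sprintson, and Bruck~\cite{lsb} to bound alphabet sizes and numbers of coding nodes in multicast. Here we use minimality to control the relative position of the subspaces that the sinks receive.

When the identities of the demanded messages are prescribed, cuts determine the rate region for one source and two sinks~\cite{ny,rw}. With many sinks, even two nested messages lead to the full problem of characterizing entropy functions~\cite{cg}. Two-unicast networks are known to be hard~\cite{ktw,fc}. Our reduction borrows from~\cite{ktw,fc} the device of forcing a node to decode by making it cancel interference, and from Dougherty and Zeger~\cite{dz} the device of chaining such tests. Those constructions rely on prescribed demands. The additional task here is to force a sink to decode particular data when it is free to choose.

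The undecidable problems from which we reduce are due to Li~\cite{li} and Yashfe~\cite{yashfe}. To apply Yashfe's theorem, we adapt the encodings of rank functions in~\cite{cg,esg,bkl} and the type-class construction of~\cite{cy}.

\subsection{Outline of Paper}

Section~\ref{sec-notation} fixes the model. Section~\ref{sec-minimal} prunes the network and proves the structural lemma. Section~\ref{sec-four} gives the algorithm for four sinks. Section~\ref{sec-five} gives the five-sink reduction and the classification of max-flow vectors. The Appendix supplies the construction needed for asymptotic rates.

\section{Notation and Definitions}
\label{sec-notation}

A network is a finite directed acyclic graph $G$ with unit-capacity edges. Parallel edges are allowed. It has a source $s$ with no incoming edges, and sinks $1,\ldots,t$. The max-flow from $s$ to sink $j$ is $n_j\ge1$, and $n=\max_j n_j$. Thus sink $j$ is weak when $n_j<n$.

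The source holds a finite pool of independent uniform streams $M_1,M_2,\ldots$, whose number is chosen by the designer. In a \emph{code}, each edge leaving $s$ carries a function of the streams. Every other edge carries a function of the data entering its tail, which is a constant if nothing enters. The designer also chooses a set $S_j$ of streams for each sink $j$. This set does not depend on the values of the streams.

\begin{definition}
A \emph{saturating solution} over a finite alphabet $\Sigma$, with $|\Sigma|\ge2$, is a code in which each stream and each edge holds one symbol of $\Sigma$, and each sink $j$ recovers a set $S_j$ of $n_j$ streams without error. It is \emph{linear} if $\Sigma$ is a vector space over a finite field $\F$ and all maps are $\F$-linear. It is \emph{scalar linear} if also $\Sigma=\F$.
\end{definition}

\begin{definition}
\label{def:asymptotic}
A network is \emph{asymptotically saturable} if for every $\varepsilon>0$ there are an integer $b\ge1$ and a code with the following properties. The streams are bits, each edge carries $b$ bits, and each sink $j$ recovers a set $S_j$ of at least $(1-\varepsilon)bn_j$ streams with error probability at most $\varepsilon$.
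\end{definition}

A network with a saturating solution is asymptotically saturable, by repeating the solution over long blocks. Demands $d_j<n_j$ need no separate treatment, since sink $j$ can be replaced by a new node joined to it by $d_j$ edges.

A basis of a vector space is \emph{adapted} to a family of subspaces if each subspace is spanned by a subset of the basis. Any two subspaces have an adapted basis: take a basis of their intersection, extend it within each of them, and extend the union to the whole space. Three distinct lines in a plane have none.

\section{The Minimal Coding Graph}
\label{sec-minimal}

The results of this section hold for any number of sinks. Algorithm~\ref{alg:prune} breaks the network into elementary operations and discards those that no sink needs.

\begin{algorithm}
\caption{Construction of a minimal coding graph}
\label{alg:prune}
\begin{algorithmic}[1]
\REQUIRE Network $G$ with max-flows $n_1,\ldots,n_t$
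\STATE Add a set $I$ of $n$ parallel edges from a new node to $s$. For each $j$, add a set $Q_j$ of $n_j$ parallel edges from sink $j$ to a new node.
\STATE Form the line graph $\hat G$. Its vertices are the edges, and $(e,e')$ is an arc when the head of $e$ is the tail of $e'$. Call a family of $n_j$ vertex-disjoint paths from $I$ to $Q_j$ a \emph{$j$-linkage}.
\STATE While some vertex $v$ has at least three entering arcs, replace two of them, $(u,v)$ and $(w,v)$, by $(u,y)$, $(w,y)$, and $(y,v)$, where $y$ is a new vertex.
\STATE Examine the arcs in any order. Delete an arc if a $j$-linkage still exists for every $j$ without it. Finally, delete the isolated vertices outside $I$.
\RETURN $\hat G$
\end{algorithmic}
\end{algorithm}

Linkages exist after step~2 by Menger's theorem. Step~3 preserves them, since at most one path of a linkage enters $v$. After step~4, each arc is \emph{essential} for some sink $j$, meaning that every $j$-linkage uses it. In particular, every vertex outside $I$ has one or two entering arcs. We call a vertex with two entering arcs a \emph{merge}.

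A \emph{labeling} over $\F$ assigns a vector $x_v\in\F^n$ to each vertex $v$. The vertices of $I$ get the $n$ unit vectors, and every other label is a linear combination of the labels of the in-neighbors. Put
\[
U_j=\spn\{x_v: v\in Q_j\}.
\]
The labeling is \emph{full} if $\dim U_j=n_j$ for every $j$.

A labeling defines a linear code on $G$. The source chooses $z\in\F^n$, edge $e$ carries $x_e\cdot z$, and deleted edges carry zero. The vertices added in step~3 are intermediate results computed inside a node. Sink $j$ can compute $x\cdot z$ for every $x\in U_j$.

The first lemma is the argument of~\cite{jaggi}, applied with unequal rates.

\begin{lemma}
\label{lem:full}
If $|\F|\ge t$, then a full labeling can be found with polynomially many graph and field operations.
\end{lemma}

\begin{proof}
Fix a $j$-linkage for each $j$, and label the vertices in topological order, starting with $I$. The \emph{frontier} of $j$ consists of the last labeled vertex on each of its paths. We keep the labels on each frontier linearly independent. They are independent once $I$ is labeled.

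A vertex with one in-neighbor copies its label. At a merge $v$ with in-neighbors $u,w$, we set $x_v=\alpha x_u+\beta x_w$. Suppose a path of sink $j$ enters $v$, say from $u$. The pairs $(\alpha,\beta)$ for which $x_v$ lies in the span of the other frontier labels of $j$ form a subspace of $\F^2$. It is proper because it omits $(1,0)$. Among $t+1$ pairwise non-proportional nonzero pairs, which exist since $|\F|\ge t$, each sink therefore excludes at most one. We use a pair that is not excluded. At the end, the frontier of $j$ is $Q_j$.
\end{proof}

The second lemma is where minimality is used.

\begin{lemma}
\label{lem:merge}
In a full labeling, let $v$ be a merge with in-neighbors $u,w$. Then there are two different sinks $i,j$ such that
\[
x_u,\;x_w,\;x_v\in U_i\cap U_j .
\]
\end{lemma}

\begin{proof}
We use the following fact. If a vertex set $C$ meets every path from $I$ to a vertex $y$, then $x_y$ lies in the span of the labels on $C$. Indeed, either $y\in C$, or $y\notin I$ and $C$ meets every path from $I$ to each in-neighbor of $y$. The fact follows by induction in topological order.

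Let $(u,v)$ be essential for $i$, and let $(w,v)$ be essential for $j$. No linkage uses both arcs, so $i\ne j$.

By Menger's theorem, some set $C$ of at most $n_i-1$ vertices meets every path from $I$ to $Q_i$ that avoids the arc $(u,v)$. Then $C\cup\{u\}$ meets all paths from $I$ to $Q_i$. The span of its labels contains $U_i$ and has dimension at most $n_i$, so it equals $U_i$. Hence $x_u\in U_i$. The same argument for $C\cup\{v\}$ gives $x_v\in U_i$.

Write $x_v=\alpha x_u+\beta x_w$. If $\alpha=0$, the labels remain a labeling after $(u,v)$ is deleted. Then $U_i$ lies in the span of the labels on $C$, which contradicts $\dim U_i=n_i$. Thus $\alpha\ne0$.

By symmetry, $x_w,x_v\in U_j$ and $\beta\neq0$. It follows that $x_w=\beta^{-1}(x_v-\alpha x_u)\in U_i$ and $x_u=\alpha^{-1}(x_v-\beta x_w)\in U_j$.
\end{proof}

\section{An Algorithm for Four Sinks}
\label{sec-four}

A full labeling yields a saturating solution once we have a basis adapted to $U_1,\ldots,U_t$, because the source can assign one stream to each basis vector. Algorithm~\ref{alg:four} builds this basis in a single sweep of the coding graph.

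\begin{algorithm}
\caption{Saturating solution for at most four sinks}
\label{alg:four}
\begin{algorithmic}[1]
\REQUIRE Network $G$ with $t\le4$ sinks, finite field $\F$ with $|\F|\ge t$
\STATE Construct $\hat G$ by Algorithm~\ref{alg:prune}. Find a full labeling by Lemma~\ref{lem:full}, and compute $U_1,\ldots,U_t$.
\STATE Mark the vertices of $I$, and let $\mathcal B$ be the standard basis. Throughout, let
\[
V_j=\spn\{x_v: v\text{ is marked and }x_v\in U_j\}.
\]
\STATE Mark the remaining vertices in topological order. After each merge, use Lemma~\ref{lem:exchange} to make $\mathcal B$ adapted to the new $V_1,\ldots,V_t$.
\STATE With $\mathcal B=\{b_1,\ldots,b_n\}$, let the source send the unique $z$ such that $b_i\cdot z=M_i$ for all $i$. Put $S_j=\{M_i: b_i\in U_j\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:exchange}
Let $\mathcal B$ be a basis of $\F^n$ adapted to $V_1,\ldots,V_t$, where $t\le4$. Let $x\in V_i\cap V_j$ for some $i\ne j$. For each $l$, let $V_l'$ be either $V_l$ or $V_l+\F x$. Then a basis adapted to $V_1',\ldots,V_t'$ exists and can be found by Gaussian elimination.
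\end{lemma}

\begin{proof}
Put $W=V_i\cap V_j$. Since $\mathcal B$ is adapted to $V_i$ and $V_j$, the set $\mathcal B\cap W$ is a basis of $W$. For each $l$ we have
\[
V_l'=\spn\big((\mathcal B\cap V_l)\setminus W\big)+W_l ,
\]
where $W_l$ is either $V_l\cap W$ or $(V_l\cap W)+\F x$. Every $W_l$ is a subspace of $W$, and $W_i=W_j=W$. At most two other indices remain, so $W$ has a basis $\mathcal B_W$ adapted to all the $W_l$. Then $(\mathcal B\setminus W)\cup\mathcal B_W$ is a basis of $\F^n$, and the displayed formula shows that it is adapted to every $V_l'$.
\end{proof}

\begin{theorem}
\label{thm:four}
Every network with $t\le4$ sinks has a scalar linear saturating solution over every finite field with at least $t$ elements. The solution uses $n$ streams, and Algorithm~\ref{alg:four} finds it with polynomially many graph and field operations.
\end{theorem}

\begin{proof}
We show that $\mathcal B$ stays adapted to $V_1,\ldots,V_t$. This holds after step~2, when all marked labels are unit vectors. A vertex with one in-neighbor repeats an earlier label, so marking it changes no $V_l$.

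Suppose that we are about to mark a merge $v$ with in-neighbors $u,w$. Take $i\neq j$ from Lemma~\ref{lem:merge}. The vertices $u,w$ are already marked and their labels lie in $U_i\cap U_j$, so $x_u,x_w\in V_i\cap V_j$. Hence $x_v\in V_i\cap V_j$ before $v$ is marked. Marking $v$ replaces each $V_l$ by $V_l$ or $V_l+\F x_v$, so Lemma~\ref{lem:exchange} applies.

At the end $Q_j$ is marked, and so $V_j=U_j$. Thus $U_j$ contains exactly $n_j$ vectors $b_i$ of the basis. For each of them, sink $j$ computes $b_i\cdot z=M_i$.

The graph $\hat G$ has polynomial size. Pruning takes $t$ max-flow computations per arc, and the remaining steps are linear algebra in dimension $n$.
\end{proof}

No sink can decode at a rate above its max-flow. The region of achievable rates for at most four sinks is therefore the whole box $\prod_j[0,n_j]$. The theorem also settles the choice of paths in this case, since any minimal coding graph works. The following example shows why some pruning is needed.

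\begin{example}[Butterfly with three taps]
\label{ex:butterfly}
Two edges $X,Y$ leave the source, and a third edge $A$ is computed from both. Sinks $1,2,3$ read $X$, $Y$, and $A$, respectively. Sink $4$ reads $A$ and $Y$. The choice $A=X+Y$ gives every sink full rank, but sinks $1,2,3$ then see three distinct lines in a plane. Algorithm~\ref{alg:prune} avoids this by deleting the arc from $Y$ to $A$.

Now add a fifth sink that reads $A$ and $X$. Both arcs into $A$ become essential, and the three lines cannot be avoided. This network shows the obstruction for three weak sinks, whose existence is known from~\cite{cb}.
\end{example}

\subsection{Shortcomings}

The algorithm requires precoding at the source, so its output need not be a stream assignment in the sense of~\cite{kg}. This cannot be avoided. If only sinks $3,4,5$ of Example~\ref{ex:butterfly} are kept, then in any saturating stream assignment both streams of sink $4$ contaminate the single path of sink $3$. Theorem~\ref{thm:four} nevertheless solves that network.

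For $t\ge5$, time sharing among all sets of four sinks gives each sink the fraction $4/t$ of its max-flow. We show next that no algorithm can tell in general whether the fraction $1$ is attainable.

\section{Undecidable Non-Uniform Demand Problems}
\label{sec-five}

We reduce from network coding with prescribed demands.

\begin{definition}
A \emph{general instance} $\N$ is a directed acyclic graph with unit-capacity edges, $k\ge1$ messages, and $\ell\ge1$ demands. Message $i$ is held by a node $s_i$ with no incoming edges. Demand $\delta\in\{1,\ldots,\ell\}$ requires a node $v_\delta$ to recover message $i_\delta$. The instance is \emph{solvable over $\Sigma$} if all demands can be met for all message values, with each message and each edge holding one symbol of $\Sigma$.
\end{definition}

A message available at several nodes is modeled by joining $s_i$ to each of them.

In the constructions below, a \emph{link} is an edge whose head has no other incoming edge. A node \emph{reads} a link if it receives an edge from the head of that link. A link \emph{computed from} some other links joins two new nodes, the first of which reads those links.

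Given $\N$ and positive integers $n_1,\ldots,n_t$, where $t\ge5$ and $n_5=n$ is the largest, put
\begin{gather*}
p_1=n_1-k,\qquad p_2=n_2-\ell,\qquad p_3=n_3-\ell,\\
p_4=n_4-k-\ell,\qquad p_5=n_5-k-\ell .
\end{gather*}
We say that the vector \emph{fits} $\N$ if $0\le p_j\le p_5$ for all $j\le5$. Algorithm~\ref{alg:reduction} then places $\N$ inside an enlarged form of Example~\ref{ex:butterfly}. The links $P$ serve only to adjust the max-flows.

\begin{algorithm}
\caption{Reduction from a general instance}
\label{alg:reduction}
\begin{algorithmic}[1]
\REQUIRE General instance $\N$ and a vector $(n_1,\ldots,n_t)$ that fits it
\STATE Add to $\N$ a source $s$ with outgoing links $X_1,\ldots,X_k$, $Y_1,\ldots,Y_\ell$, and $P_1,\ldots,P_{p_5}$. The head of $X_i$ is $s_i$. The other heads are new nodes.
\STATE For each demand $\delta$, add a link $O_\delta$ from $v_\delta$ to a new node.
\STATE For each message $i$, start a chain with the link $X_i$. For each demand $\delta$ with $i_\delta=i$, in increasing order, append a link $A_\delta$ computed from $Y_\delta$ and the preceding link of the chain. Let $L_i$ be the last link of the chain.
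\STATE For each $\delta$, add a link $T_\delta$ computed from $A_\delta$ and $O_\delta$.
\STATE Write $X,Y,P,L,T$ for the whole families, and $P^j$ for the first $p_j$ links of $P$. Add sinks $1,\ldots,5$ reading
\begin{gather*}
R_1=(X,P^1),\quad R_2=(Y,P^2),\quad R_3=(T,P^3),\\
R_4=(L,Y,P^4),\quad R_5=(T,X,P).
\end{gather*}
\STATE For $6\le j\le t$, add a sink $j$ with $n_j$ edges from $s$.
\RETURN the resulting network $G_\N$
\end{algorithmic}
\end{algorithm}

The network $G_\N$ is acyclic, and sink $j$ has exactly $n_j$ incoming edges. Its max-flow is also $n_j$. To see this, reach each $T_\delta$ through $Y_\delta$ and $A_\delta$, reach each $L_i$ along its chain, and reach all other links directly. For any one sink, these paths are edge-disjoint.

\begin{lemma}
\label{lem:forward}
Suppose that $\N$ has a zero-error code whose messages lie in a finite abelian group $\Gamma$. Then $G_\N$ has a zero-error code with $n$ streams in $\Gamma$ in which each sink $j$ recovers $n_j$ streams. It uses the given code on the edges of $\N$, and one element of $\Gamma$ on every other edge.
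\end{lemma}

\begin{proof}
Send distinct streams on the $n$ links $X,Y,P$. Run the given code, and put $O_\delta=X_{i_\delta}$. Let $A_\delta$ be the sum of its two inputs, and let $T_\delta=A_\delta-O_\delta$. Then
\[
T_\delta=\sum_{\gamma\le\delta,\ i_\gamma=i_\delta}Y_\gamma ,
\]
so sinks $3$ and $5$ recover $Y$ by taking differences along each chain. Sink $4$ recovers $X_i$ by subtracting the appropriate $Y_\delta$ from $L_i$. All other required streams are read directly, and each sink $j\ge6$ is sent any $n_j$ streams.
\end{proof}

We prove the exact and asymptotic converses together, using polymatroids. A \emph{polymatroid} is a monotone submodular set function $g$ with $g(\emptyset)=0$. Joint entropy is an example. We write unions by juxtaposition or with commas, and put $g(B\mid C)=g(BC)-g(C)$. We say that $C$ \emph{determines} $B$ if $g(B\mid C)=0$. This relation is transitive, and a set that determines two sets determines their union. We call $B$ and $C$ \emph{independent given} $D$ if $g(BD)+g(CD)=g(BCD)+g(D)$. Two standard facts will be used.

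\begin{itemize}
\item[(F1)] If $CD$ determines $B$ and $g(B\mid D)\ge g(C\mid D)$, then $BD$ determines $C$. Indeed, $g(C\mid BD)=g(CD)-g(BD)\le0$.
\item[(F2)] If $B$ and $C$ are independent given $D$, and each of $BD$ and $CD$ determines $W$, then $D$ determines $W$. Indeed, submodularity and monotonicity give
\[
g(WD)\le g(BD)+g(CD)-g(BCD)=g(D).
\]
\end{itemize}

Given a code on $G_\N$, sort the streams according to which of the first three sinks must decode them. For each nonempty $J\subseteq\{1,2,3\}$, let $M_J$ be the tuple of streams that belong to $S_j$ for $j\in J$ and to no $S_j$ with $j\in\{1,2,3\}\setminus J$. Put $M^j=\{M_J:j\in J\}$.

\begin{definition}
A polymatroid $g$ on the edges of $G_\N$ and the seven symbols $M_J$ is \emph{feasible} if the following conditions hold.
\begin{itemize}
\item[(a)] Every edge $e$ has $g(e)\le1$. Every edge not leaving $s$ is determined by the edges entering its tail.
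\item[(b)] The function $g$ is additive on sets of symbols $M_J$.
\item[(c)] For $j\le5$, we have $g(R_j)\ge n_j$. For $j\le3$, the set $R_j$ determines $M^j$, and $g(M^j)\ge n_j$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:feasible}
For a saturating solution of $G_\N$ over $\Sigma$, joint entropy to the base $|\Sigma|$ is feasible. If $G_\N$ is asymptotically saturable, then some feasible $g$ is a limit of positive multiples of entropy functions.
\end{lemma}

\begin{proof}
The first statement follows directly from the definitions.

For the second, take codes as in Definition~\ref{def:asymptotic} with $\varepsilon\to0$. Shrinking the sets $S_j$ if necessary, assume that $|S_j|\le bn_j$. With entropy $H$ in bits, the functions $H/b$ are bounded, so a subsequence converges to a polymatroid $g$. Conditions (a) and (b) hold for each code and pass to the limit. For $\varepsilon\le1/2$, Fano's inequality bounds the entropy of the streams in $S_j$ given $R_j$ by $H_2(\varepsilon)+\varepsilon bn_j$, where $H_2$ is the binary entropy function. After division by $b$ this tends to zero, while $|S_j|/b\to n_j$. Condition (c) follows.
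\end{proof}

\begin{lemma}
\label{lem:converse}
If $g$ is feasible, then $g(X)=k$, and $O_\delta$ determines $X_{i_\delta}$ for every demand $\delta$.
\end{lemma}

\begin{proof}
Call a set of links \emph{free} if $g$ equals cardinality on all its subsets. For $j\le5$, the set $R_j$ has $n_j$ links and $g(R_j)\ge n_j$. By (a) and subadditivity, it is free. The $n$ links $(X,Y,P)$ determine $R_5$, so they are free as well. In particular, $g(X)=k$. By (c) and (F1), $M^j$ determines $R_j$ for $j\le3$.

\emph{Step 1: $(Y,P)$ determines $T$.} This step removes the freedom of sink $3$ to choose its data. The set $M^3$ determines $T$. So does $M^1\cup M^2$, since it determines $(X,Y)$. By (b), these two sets are independent given their intersection
\[
D=\{M_{\{1,3\}},\,M_{\{2,3\}},\,M_{\{1,2,3\}}\}.
\]
By (F2), $D$ determines $T$.

The last two members of $D$ belong to $M^2$, so they are determined by $R_2\subseteq(Y,P)$. The first is determined both by $R_1\subseteq(X,P)$ and by $R_3\subseteq(T,P)$. Since $R_5$ is free, $X$ and $T$ are independent given $P$. By (F2), $P$ determines $M_{\{1,3\}}$. Thus $(Y,P)$ determines $D$, and hence $T$.

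\emph{Step 2: $(T_\delta,O_\delta)$ determines $A_\delta$.} The only edges that enter $\N$ from outside are the $X_i$, so $X$ determines $O_\delta$. Since $R_5$ is free,
\[
g(T_\delta\mid O_\delta)\ge g(T_\delta\mid X)=1\ge g(A_\delta\mid O_\delta).
\]
The pair $(A_\delta,O_\delta)$ determines $T_\delta$, so (F1) gives the claim.

\emph{Step 3: $(A_\delta,Y)$ determines $X_i$, where $i=i_\delta$.} The pair $(X_i,Y)$ determines $L_i$. Since $R_4$ is free, $g(L_i\mid Y)=1\ge g(X_i\mid Y)$. By (F1), $(L_i,Y)$ determines $X_i$. The claim follows because $(A_\delta,Y)$ determines the rest of the chain, including $L_i$.

The three steps show that $(O_\delta,Y,P)$ determines $X_i$. Trivially, so does $(O_\delta,X)$. Since $(X,Y,P)$ is free and $X$ determines $O_\delta$,
\[
g(YP)=g(YP\mid X,O_\delta)\le g(YP\mid O_\delta)\le g(YP).
\]
Hence $X$ and $(Y,P)$ are independent given $O_\delta$. By (F2), $O_\delta$ determines $X_i$.
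\end{proof}

The smallest general instance already gives the classification of max-flow vectors.

\begin{theorem}
\label{thm:vectors}
For positive integers $n_1,\ldots,n_t$ with maximum $n$, the following are equivalent.
\begin{enumerate}
\item Every network with these max-flows has a saturating solution.
\item Every network with these max-flows is asymptotically saturable.
\item Either $t\le4$, or at most two of the $n_j$ are less than $n$, or at most one of the $n_j$ exceeds $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We already know that 1) implies 2).

Assume 3). If $t\le4$, apply Theorem~\ref{thm:four}. The case of at most two weak sinks is the theorem of~\cite{cb}. In our terms, a full labeling has $U_j=\F^n$ for all but two sinks, so an adapted basis exists. In the last case, route $n$ streams to a sink with max-flow $n$. For each other sink in turn, take a path to it from $s$, find the last node on that path that already holds a stream, and forward the stream from there. The edges used were idle, since their heads held no stream. Thus 1) holds.

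Now assume that 3) fails. We can number the sinks so that
\[
n_1,n_2,n_3<n,\qquad n_4\ge2,\qquad n_5=n .
\]
If two sinks have max-flow $n$, take them as sinks $4$ and $5$. Otherwise at least four sinks are weak, and we take one with max-flow at least $2$ as sink $4$. This vector fits every instance with $k=\ell=1$. Let $\N$ consist of two nodes $s_1$ and $v_1$ and no edges. A feasible $g$ would have $g(O_1)=0$ by (a), whereas Lemma~\ref{lem:converse} says that $g(X_1)=1$ and that $O_1$ determines $X_1$. So no feasible $g$ exists. By Lemma~\ref{lem:feasible}, $G_\N$ is not asymptotically saturable, and 2) fails.
\end{proof}

For the rest of the paper, fix a vector $c=(c_1,\ldots,c_t)$ of positive integers with $t\ge5$ and with at least three entries below its maximum. Number the entries so that $c_5$ is the maximum and $c_1,c_2,c_3<c_5$. Then $(k+\ell)c$ fits every instance with $k$ messages and $\ell$ demands. Indeed, all $p_j$ are nonnegative, $p_4\le p_5$, and for $j\le3$,
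\[
p_j\le(k+\ell)c_j\le(k+\ell)(c_5-1)=p_5 .
\]
From now on, $G_\N$ is built with this vector.

\begin{theorem}
\label{thm:universal}
For every general instance $\N$, the network $G_\N$ can be constructed in polynomial time and has max-flow vector $(k+\ell)c$. For every alphabet $\Sigma$, it has a saturating solution over $\Sigma$ if and only if $\N$ is solvable over $\Sigma$. The same equivalence holds for linear solutions.
\end{theorem}

\begin{proof}
The size and the max-flows were determined by the construction. If $\N$ is solvable, give $\Sigma$ an abelian group structure and apply Lemma~\ref{lem:forward}. When $\Sigma$ is a vector space, we use its own addition, which preserves linearity.

Conversely, take a saturating solution. By Lemmas~\ref{lem:feasible} and~\ref{lem:converse}, $X$ is uniform on $\Sigma^k$, and $X_{i_\delta}$ is a function of the symbol $O_\delta$ computed at $v_\delta$. The local maps on the edges of $\N$ therefore solve $\N$, with the $X_i$ as messages. If the solution is linear, then $O_\delta$ is a linear function of $X$ that determines $X_{i_\delta}$, so the decoder can be chosen linear.
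\end{proof}

\begin{theorem}
\label{thm:undecidable}
Let $c$ be a vector of at least five positive integers, at least three of which are below its maximum. Among networks whose max-flow vector is an integer multiple of $c$, the following hold.
\begin{enumerate}
\item It is undecidable whether a saturating solution exists over some finite alphabet.
\item It is undecidable whether the network is asymptotically saturable.
\item For each fixed finite field, it is NP-hard to decide whether a scalar linear saturating solution exists over that field.
\item Some network has a saturating solution, but no linear one over any finite field and in any dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1), 3), and 4) follow from Theorem~\ref{thm:universal} and three known results on general instances. First, solvability over some finite alphabet is undecidable~\cite[Theorem~22]{li}. Second, scalar linear solvability over any fixed finite field is NP-hard~\cite{ll}. Third, there is a solvable instance with no linear solution over any finite field and in any dimension~\cite{dfz}.

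For part 2), let $\overline{\Gamma}{}^*_m$ be the closure of the set of joint entropy functions of $m$ finite random variables. No algorithm decides whether the rank function $h$ of a given matroid, on any number $m$ of elements, belongs to $\overline{\Gamma}{}^*_m$~\cite{yashfe}. Matroids of rank zero always belong to it and may be excluded. For every other matroid, Lemma~\ref{lem:matroid} in the Appendix gives a computable instance $\N$ such that $G_\N$ is asymptotically saturable exactly when $h\in\overline{\Gamma}{}^*_m$.
\end{proof}

\section{Conclusion}

On acyclic networks with up to four sinks, the freedom to choose which streams each sink decodes removes all conflict between the sinks. Each can be served as if it were alone. With five sinks, the same problem contains all of network coding. Consequently, no decidable condition, whether on paths, cuts, or a coloring graph such as that of~\cite{kg}, can characterize the five-sink networks that have a saturating solution under unrestricted coding.

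Some questions remain. Our reduction uses max-flows that grow with the instance, so it does not determine the complexity when both the number of sinks and the rates are bounded. It also does not exclude algorithms that approximate the best common fraction of max-flow. For five sinks, the worst-case value of this fraction is at least $4/5$ by Theorem~\ref{thm:four} and less than $1$ by Theorem~\ref{thm:vectors}. We do not know its exact value.

\appendix

We construct the instance used in part 2) of Theorem~\ref{thm:undecidable}. In an asymptotic code for $G_\N$, the links $X_i$ are only approximately independent, so we do not try to extract a code for $\N$. We read the rank function directly from the limiting polymatroid.

\begin{algorithm}
\caption{Reduction from a matroid}
\label{alg:matroid}
\begin{algorithmic}[1]
\REQUIRE Rank function $h$ of a matroid of rank $r\ge1$ on $\{1,\ldots,m\}$
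\STATE Create messages $K_1,\ldots,K_r$ and $C_1,\ldots,C_m$. Join each message node to a hub by one edge.
\STATE Add links $Z_1,\ldots,Z_m$ leaving the hub. For each $S\subseteq\{1,\ldots,m\}$, add a bundle $D_S$ of $h(S)$ links and a bundle $F_S$ of $r-h(S)$ links, all leaving the hub.
\STATE For each $S$, add a node that reads $Z$ and $D_S$ and demands $C_S=(C_e)_{e\in S}$.
\STATE For each $S$, add a node that reads $Z$ and $F_S$, has an edge from the node holding $C_e$ for each $e\in S$, and demands all messages.
\RETURN the resulting general instance $\N$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:matroid}
For the instance $\N$ of Algorithm~\ref{alg:matroid}, the network $G_\N$ is asymptotically saturable if and only if $h\in\overline{\Gamma}{}^*_m$.
\end{lemma}

\begin{proof}
Suppose first that $G_\N$ is asymptotically saturable, and take the limit $g$ from Lemma~\ref{lem:feasible}. We name each link $X_i$ after the message that it supplies. By Lemma~\ref{lem:converse}, $g(X)=r+m$, the set $(Z,D_S)$ determines $C_S$, and the set $(Z,C_S,F_S)$ determines $X$. Hence
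\[
g(C_S\mid Z)\le g(D_S)\le h(S)
\]
and
\[
r+m\le g(Z,C_S,F_S)\le m+g(C_S\mid Z)+r-h(S).
\]
Together these give $h(S)=g(C_S\mid Z)$ for all $S$. Thus $h$ is a limit of positive multiples of functions $S\mapsto H(C_S\mid Z)$. Each such function is an average, over the values of $Z$, of entropy functions. Since $\overline{\Gamma}{}^*_m$ is a closed convex cone~\cite{zy}, it contains $h$.

Conversely, suppose that $h\in\overline{\Gamma}{}^*_m$, and fix $0<\eta<1/2$. Choose finite random variables $W_1,\ldots,W_m$ with $|H(W_S)-h(S)|<\eta$ for all $S$, with entropy in bits. By continuity, we may assume that their joint probabilities are rational. Let $q$ be a large multiple of the common denominator.

Let $\Omega$ be the set of sequences of $q$ tuples whose empirical distribution is exactly that of $(W_1,\ldots,W_m)$. Write its elements as $w=(w_1,\ldots,w_m)$, where $w_e$ is the sequence of $e$th coordinates. Let $\Omega_S$ be the image of $\Omega$ under $w\mapsto w_S$. Permutations of the $q$ positions act transitively on $\Omega$ and commute with this map. So all its fibers have the same size, and $\Omega_S$ consists of all sequences with the empirical distribution of $W_S$. Stirling's formula gives $\log_2|\Omega_S|=qH(W_S)+O(\log q)$. For large $q$, therefore,
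\begin{equation}
\label{eq:types}
\big|\log_2|\Omega_S|-qh(S)\big|\le\eta q\qquad\text{for all }S.
\end{equation}

Let each message have $a=\lfloor(1-\eta)q\rfloor$ bits, and put $\sigma=\lceil2\eta q\rceil$. By \eqref{eq:types}, $ra\le\log_2|\Omega|$, so the hub can map $(K_1,\ldots,K_r)$ injectively to an element $w\in\Omega$. By \eqref{eq:types} again, it can form the following descriptions:
\begin{itemize}
\item each $w_e$, in $q+\sigma$ bits;
\item each $w_S$, in $qh(S)+\sigma$ bits;
\item for each $S$, the position of $w$ in the fiber over $w_S$, in $q(r-h(S))+\sigma$ bits.
\end{itemize}
On $Z_e$, the hub sends the bitwise sum of the description of $w_e$ and the message $C_e$ padded with zeros. It sends the first $qh(S)$ bits of the description of $w_S$ on $D_S$, and the first $q(r-h(S))$ bits of the position on $F_S$. The remaining $2^{m+1}\sigma$ bits are appended to $Z_1$, which every demanding node reads.

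A node from step~3 learns $w_S$ and subtracts it from $Z$ to obtain $C_S$. A node from step~4 uses $C_S$ to obtain $w_S$, uses the position to obtain $w$, and then recovers all messages. This is a zero-error code for $\N$ in which no edge carries more than
\[
b=q+(2^{m+1}+1)\sigma
\]
bits. Lemma~\ref{lem:forward}, with $\Gamma=\F_2^a$, gives a code for $G_\N$ with $b$ bits per edge in which sink $j$ decodes $an_j$ source bits. The ratio $a/b$ tends to $1$ as $q\to\infty$ and then $\eta\to0$. Hence $G_\N$ is asymptotically saturable.
\end{proof}

The codes just constructed make no errors. Part 2) of Theorem~\ref{thm:undecidable} therefore also holds if Definition~\ref{def:asymptotic} is changed to require zero error.

\end{document}
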